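\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{The score confidence set and the doubly robust estimator of the local average treatment effect in experiments that stop on the estimated number of compliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on the local average treatment effect in randomized encouragement experiments whose sample size depends on the observed first stage. We assume known assignment probabilities, a bounded outcome, a positive but arbitrarily small first stage, and nuisance functions estimated on an independent sample. We consider a design that stops when the estimated number of compliers reaches a target $c$, and that modifies a bounded expected number of terms so as to hit the target exactly. Under this design the doubly robust estimator is exactly unbiased and has moments of all orders. Suppose also that the normalized variance of the score is bounded below, and let $c\to\infty$. Then, uniformly in the strength of the instrument, the two-sided score confidence set has nominal coverage with the usual critical value. If the nuisance estimators are uniformly consistent, the estimator also attains, uniformly, the semiparametric efficiency bound for the expected sample size. The instrument may still be weak when the experiment stops. We prove two converses under weak instrument asymptotics. Any design with a locally unbiased estimator that attains the bound along two nearby sequences of laws with different effects is asymptotically equivalent to ours. Moreover, a rule that stops on first stage data can keep the score confidence set valid only if, along a least favourable submodel, its limiting harmonic mean sample size grows at most in inverse proportion to the first stage. Our design shows that this restriction is sharp. Its sample size is unbounded, as exact unbiasedness requires.
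\end{abstract}

\section{Introduction}

Randomized encouragements often change the behaviour of only a small fraction of the units that receive them. For example, in five of the 62 experiments on a delivery platform analysed by \citet{slm}, the first stage was too weak to give a bounded confidence set for the local average treatment effect. Those authors compare two procedures built from the same estimated influence function. The first is the score confidence set, a descendant of the sets of \citet{ar} and \citet{fieller}, which \citet{ma} proved to be uniformly valid under weak instruments. The second is the doubly robust machine learning (DRML) estimator of \citet{dml}. \citet{slm} show that at a fixed law the score confidence set is essentially the Wald interval around the DRML estimator, so that both are efficient. They also show that under the weak instrument asymptotics of \citet{ss} the estimator converges to a ratio of normal variables, which has no mean.

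At a fixed sample size there is little room to repair the estimator. In the Gaussian linear model no unbiased estimator exists if the first stage is unrestricted \citep{hp}. If its sign is known, \citet{aa} construct an unbiased estimator, and prove that every unbiased estimator has infinite moments of all orders greater than one. \citet{kaji} rules out consistent and equivariant estimation under weak identification in general semiparametric models.

In an online experiment, however, units arrive one after another and the analyst decides when to stop. The obvious reaction to a weak first stage is to keep enrolling. This is hazardous, because the first stage is correlated with the score, and stopping on one statistic generally distorts confidence sets based on a correlated one \citep{whitehead}. Two questions follow. How much can the sample size respond to the first stage before the score confidence set loses its validity? And can some response make the DRML estimator unbiased and efficient under weak instruments?

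We show that one design answers both questions: stop when the estimated number of compliers reaches a target. Throughout, the assignment probabilities are known, the outcome is bounded, the first stage is positive, and the nuisance functions are estimated on an independent sample. The asymptotic results also need a lower bound on the normalized variance of the score.

First, we show that under this design the DRML estimator, with a correction that removes the overshoot, is exactly unbiased. For large targets and consistent nuisance estimators its variance attains the efficiency bound, with an explicit relative error that does not depend on the strength of the instrument (Theorem~\ref{theo:exact} and Corollary~\ref{coro:eff}). Second, the two-sided score confidence set remains uniformly asymptotically exact with no adjustment for stopping, even though the score statistic is not asymptotically normal (Theorem~\ref{theo:score}). Third, along a least favourable weak instrument submodel, a rule based on the first stage that keeps this set valid can at most double its limiting harmonic mean sample size when the first stage is halved. Our design shows that the factor two is sharp (Theorem~\ref{theo:concave}). Fourth, the design is asymptotically the only one under which a locally unbiased estimator attains the efficiency bound along two nearby weak instrument sequences with different effects (Theorem~\ref{theo:unique}). Finally, when the effect is unrestricted, no design with uniformly comparable efficiency can avoid unbounded confidence sets (Proposition~\ref{prop:unbounded}). We also describe how the design allocates units across several experiments (Corollary~\ref{coro:many}).

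Several ingredients are classical. The design is a form of inverse sampling \citep{haldane,tweedie}. For Bernoulli trials, \citet{degroot} characterized the plans that attain the sequential information bound of \citet{wolfowitz}, and \citet{mendo} uses inverse sampling to estimate ratios of probabilities without bias. Stopping on the observed information gives uniform results in autoregressions \citep{ls}, where the last observation can be weighted so as to reach a threshold exactly \citep{bk}. Our coverage result rests on an identity of \citet{shuster} for the inverse Gaussian law. Its converse differentiates a stopped likelihood, as \citet{woodroofe} does to correct confidence intervals after sequential tests. Adaptive experiments with noncompliance are studied by \citet{ock}, who adapt the assignment probabilities and work at a fixed law. Our contribution is to show that validity, unbiasedness and efficiency hold together in the nonparametric weak instrument problem, and to prove the two converses.

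The design has costs. Its sample size is random and unbounded, and the treatment status of each unit, though not its outcome, must be known before deciding whether to continue. Nor does it create information: when the instrument is weak the efficiency bound is itself large.

\section{Setup}\label{sec:setup}

We observe, in sequence, independent copies $O_1,O_2,\dots$ of $O=(Y,A,Z,X)$ with law $P$. The outcome $Y$ is bounded and scaled to lie in $[0,1]$, the treatment $A$ and the instrument $Z$ take values in $\{0,1\}$, and $X$ collects the covariates. The instrument is randomized with known probabilities $m(z\mid x)\geq 1/B$, where $B\geq2$. Write $r_P(Z,X)=E_P(A\mid Z,X)$, $g_P(Z,X)=E_P(Y\mid Z,X)$ and $\eta_P=(r_P,g_P)$, and define
$$
\mu_P:=E_P\{r_P(1,X)-r_P(0,X)\},\qquad
\varphi(P):=\frac{E_P\{g_P(1,X)-g_P(0,X)\}}{\mu_P}.
$$
The model $\mathcal M$ consists of all such laws with $\mu_P>0$. Under the exclusion and monotonicity assumptions of \citet{ia}, $\mu_P$ is the proportion of compliers and $\varphi(P)$ is the local average treatment effect. Our results concern the functional $\varphi(P)$ and do not otherwise use these assumptions.

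For any pair $\eta=(r,g)$ of functions with values in $[0,1]$, let
$$
\psi_{a,\eta}=\frac{2Z-1}{m(Z\mid X)}\{A-r(Z,X)\}+r(1,X)-r(0,X),
$$
and define $\psi_{b,\eta}$ in the same way with $(Y,g)$ in place of $(A,r)$. Because $m$ is known, for every $\eta$
\begin{equation}\label{eq:means}
E_P\psi_{a,\eta}=\mu_P,\qquad E_P\psi_{b,\eta}=\varphi(P)\mu_P,\qquad
\max(|\psi_{a,\eta}|,|\psi_{b,\eta}|)\leq \frac1{m(Z\mid X)}\leq B.
\end{equation}
The score is $\xi_{P,\eta}:=\psi_{b,\eta}-\varphi(P)\psi_{a,\eta}$. Let $v_P(\eta):=E_P\xi_{P,\eta}^2$ and $v_P:=v_P(\eta_P)$. The efficient influence function and the efficiency bound are
$$
\varphi^1_P=\xi_{P,\eta_P}/\mu_P,\qquad \sigma^2_P=v_P/\mu_P^2 .
$$
For the asymptotic results we fix $\lambda\in(0,3/4]$ and use the model
$$
\mathcal M_\lambda:=\left\{P\in\mathcal M: v_P\geq\lambda\{1+\varphi(P)^2\}\right\}.
$$
It puts no lower bound on $\mu_P$ or on the variance of $\psi_{a,\eta}$. In particular, it allows one-sided noncompliance with rare compliers.

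Our negative results use the following submodel. Fix a covariate value $x_0$, and let $m_z=m(z\mid x_0)$ and $\varsigma^2=1/(4m_0m_1)\geq1$. For $|s|,|u|\leq1/4$, let $P_{s,u}$ be the law under which $X=x_0$ and, given $Z$, the variables $A$ and $Y$ are independent Bernoulli with means
\begin{equation}\label{eq:family}
1/2+s(Z-m_1)\quad\text{and}\quad 1/2+u(Z-m_1).
\end{equation}
For $s\neq0$ this law has $\mu_P=s$, $\varphi(P)=u/s$ and $3\varsigma^2/4\leq v_P/\{1+\varphi(P)^2\}\leq\varsigma^2$. It therefore belongs to $\mathcal M_\lambda$ when $s>0$. It is compatible with the causal assumptions when $|u|\leq s/2$, since $P(Y=y,A=1\mid Z)$ then increases and $P(Y=y,A=0\mid Z)$ decreases with $Z$. The submodel is least favourable, in the sense that its scores at $P_{0,0}$ are proportional to $\psi_{a,\eta}$ and $\psi_{b,\eta}$ at the true $\eta$.

The mean under $P_{s,u}$ of an estimator that uses a bounded number of observations is a polynomial in $(s,u)$, whereas $u/s$ is not. Hence exact unbiasedness on $\mathcal M$ requires an unbounded sample size.

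\section{The complier count design}\label{sec:design}

By \eqref{eq:means}, $\sum_{i\leq k}\psi_{a,\eta}(O_i)$ estimates the number of compliers among the first $k$ units. We would like to stop when this sum equals a target $c>0$, but it will generally jump over the target. To prevent this we use the weight of \citet{abadie},
$$
\kappa=1-\frac{I\{A\neq Z\}}{m(Z\mid X)}.
$$
This is $\psi_{a,\eta}$ for the choice $r(z,x)=z$, so it satisfies \eqref{eq:means}. It never exceeds one, and it equals one whenever $A=Z$.

Fix $\eta$ and set $G_0=c$. As long as $G_{i-1}>0$, observe $O_i$ and define
\begin{equation}\label{eq:rule}
(a_i,b_i)=\begin{cases}
\big(\psi_{a,\eta}(O_i),\ \psi_{b,\eta}(O_i)\big)&\text{if }G_{i-1}\geq B,\\
G_{i-1}\big(\kappa(O_i),\ \psi_{b,\eta}(O_i)\big)&\text{if }G_{i-1}<B,
\end{cases}
\qquad G_i=G_{i-1}-a_i .
\end{equation}
We call a step of the second kind a closing step. The gap $G_i$ is never negative, and a closing step brings it to zero if $A_i=Z_i$. The \emph{complier count design} stops at $N_c:=\min\{i:G_i=0\}$ and reports
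$$
\widehat\varphi_c:=\frac{\sum_{i\leq N_c}b_i}{\sum_{i\leq N_c}a_i}=\frac1c\sum_{i\leq N_c}b_i .
$$
Apart from the closing steps, this is the DRML estimator. Let $n_P:=c/\mu_P$.

\begin{theorem}\label{theo:exact}
For every $P\in\mathcal M$, every $c>0$ and every $\eta$ with values in $[0,1]$, the following hold.
\begin{enumerate}
\item $N_c$ and $\widehat\varphi_c$ have finite moments of all orders. The expected number of closing steps is at most $B$, and $n_P-B^2\leq E_PN_c\leq n_P+B$.
\item $E_P\widehat\varphi_c=\varphi(P)$.
\item $\displaystyle n_P\var_P(\widehat\varphi_c)\leq\frac{v_P(\eta)+4B^4\{1+\varphi(P)^2\}/n_P}{\mu_P^2}$.
\end{enumerate}
\end{theorem}

In practice $\eta$ is replaced by an estimator $\widehat\eta$. Its quality affects the variance of $\widehat\varphi_c$ but not its mean.

\begin{corollary}\label{coro:eff}
Let $\widehat\eta=(\widehat r,\widehat g)$ take values in $[0,1]$ and be computed on an independent sample, and let $\varepsilon_P^2=E\{\|\widehat r-r_P\|^2_{L^2(P)}+\|\widehat g-g_P\|^2_{L^2(P)}\}$. Then $\widehat\varphi_c$ is unbiased on $\mathcal M$, and for every $P\in\mathcal M_\lambda$
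$$
\frac{E_PN_c\,\var_P(\widehat\varphi_c)}{\sigma_P^2}\leq\left(1+\frac Bc\right)\left(1+\frac{B^2\varepsilon_P^2+4B^4/c}{\lambda}\right).
$$
\end{corollary}

The right-hand side does not involve $\mu_P$. It tends to one if $c\to\infty$ and $\varepsilon_P\to0$, at any rates. The same is true if $\widehat\eta$ is fitted on a pilot of $o(c)$ units and these are added to the sample size, because $n_P\geq c$. Proposition~\ref{prop:bound} below shows that no locally unbiased procedure can bring the ratio under one.

\section{Asymptotic behaviour of the score confidence set after stopping}\label{sec:score}

Let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution. We compute the score confidence set as if the sample size had been fixed in advance:
$$
C_c:=\bigg\{\theta:\Big\{\sum_{i\leq N_c}(b_i-\theta a_i)\Big\}^2\leq z^2\sum_{i\leq N_c}(b_i-\theta a_i)^2\bigg\}.
$$
This set always contains $\widehat\varphi_c$. It is bounded if and only if $z^2\sum_{i\leq N_c}a_i^2<c^2$. Thus an analyst who only wants a confidence set can abandon the experiment as soon as the running sum of the $a_i^2$ reaches $c^2/z^2$, and report the real line. Doing so leaves the diameter unchanged and cannot lower the coverage.

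\begin{theorem}\label{theo:score}
Let $\alpha\in(0,1)$ and $c\to\infty$.
\begin{enumerate}
\item With the supremum taken over $P\in\mathcal M_\lambda$ and all $\eta$ with values in $[0,1]$,
$$
\sup_{P,\eta}\big|P\{\varphi(P)\in C_c\}-(1-\alpha)\big|\to0.
$$
\item Let $\widehat\sigma^2=N_c\sum_{i\leq N_c}(b_i-\widehat\varphi_ca_i)^2/c^2$. At any fixed $P\in\mathcal M$, with probability tending to one, $C_c$ is an interval with endpoints $\widehat\varphi_c\pm z\widehat\sigma/\sqrt{N_c}+O_P(1/c)$, uniformly in $\eta$.
\end{enumerate}
\end{theorem}

By conditioning, both parts hold for any $\widehat\eta$ computed on an independent sample, consistent or not. Part 2 is the analogue of Theorem 1 of \citet{slm}.

Part 1 does not come from sampling until the instrument is strong, or from a normal approximation. To see this, define
$$
\gamma_{P,\eta}:=\frac{n_P\mu_P^2}{\var_P(\psi_{a,\eta})},\qquad
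\rho_{P,\eta}:=\operatorname{corr}_P(\psi_{a,\eta},\xi_{P,\eta}),
$$
with the values $\infty$ and $0$ if $\psi_{a,\eta}$ is constant. The first is the concentration parameter at sample size $n_P$. Under the usual weak instrument asymptotics, $\mu_P$ is of order $n^{-1/2}$ and $\var_P(\psi_{a,\eta})$ is of order one. A target of order $\sqrt n$ then gives an experiment whose size is of order $n$, and $\gamma_{P,\eta}$ stays bounded.

\begin{proposition}\label{prop:limit}
Let $c\to\infty$, and let $P\in\mathcal M_\lambda$ and $\eta$ vary with $c$ so that $\gamma_{P,\eta}\to\gamma\in(0,\infty)$ and $\rho_{P,\eta}\to\rho$. Then
$$
\left(\frac{N_c}{n_P},\ \frac{\sqrt{n_P}\,\mu_P\{\widehat\varphi_c-\varphi(P)\}}{\sqrt{v_P(\eta)}}\right)
\quad\text{converges in distribution to}\quad
\left(\tau,\ \rho\sqrt\gamma(1-\tau)+\sqrt{(1-\rho^2)\tau}\,\zeta\right),
$$
where $\tau$ is inverse Gaussian with mean $1$ and variance $1/\gamma$, and $\zeta$ is an independent standard normal variable.
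\end{proposition}

The second coordinate of the limit has mean zero and variance one. It replaces the ratio of normals in Theorem 2 of \citet{slm}. The score statistic converges to the same variable divided by $\sqrt\tau$, which is not standard normal unless $\rho=0$. Its absolute value, however, has exactly the law of $|\zeta|$, because the errors in the two tails cancel. Theorem~\ref{theo:score} is therefore a statement about the two-sided set only.

We now ask whether the sample size could respond more strongly to the first stage. A \emph{first stage rule} is a stopping time based on the sequence $(A_i,Z_i,X_i)$ and on external randomization. For fixed $\eta$, $N_c$ is such a rule. Write $P_{n,\delta,\theta}$ for the law \eqref{eq:family} with $s=\varsigma\delta/\sqrt n$ and $u=\theta s$. Here $\delta$ is the strength of the instrument and $\theta$ is the effect. The law of a first stage rule does not depend on $\theta$.

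\begin{theorem}\label{theo:concave}
Let $N_n$ be first stage rules such that, for each $\delta>0$, $N_n/n$ converges in distribution under $P_{n,\delta,\theta}$ to a variable $\tau_\delta$ with values in $(0,\infty)$. Let $\widetilde C_n$ be the score confidence set computed from $O_1,\dots,O_{N_n}$ with $(a_i,b_i)=(\psi_{a,\eta}(O_i),\psi_{b,\eta}(O_i))$ and the true $\eta$. Assume that for some $\alpha\in(0,1)$ and some $\theta_0>0$
\begin{equation}\label{eq:valid}
\liminf_nP_{n,\delta,\theta}(\theta\in\widetilde C_n)\geq1-\alpha\qquad\text{for all }\delta>0\text{ and }|\theta|\leq\theta_0.
\end{equation}
Then $h(\delta):=E(1/\tau_\delta)$ is either identically infinite, or finite and concave. In the finite case the following hold.
\begin{enumerate}
\item The harmonic mean $\bar n(\delta)=1/h(\delta)$ satisfies $\bar n(\delta')\leq\bar n(\delta)\leq(\delta'/\delta)\,\bar n(\delta')$ for $0<\delta<\delta'$.
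\item If all the probabilities in \eqref{eq:valid} converge to $1-\alpha$, then $h$ is affine.
\item If the assumptions hold for all $\delta\neq0$, then $h$ is constant.
\end{enumerate}
\end{theorem}

Holding the concentration parameter constant requires four times as many units when the first stage is halved. By part 1, any first stage rule that does this, in harmonic mean, invalidates the score confidence set. The failure occurs at laws with arbitrarily small effects that satisfy the causal assumptions. For the complier count design with $r=g=1/2$ and $c=\ell\varsigma\sqrt n$, Proposition~\ref{prop:limit} gives
$$
h(\delta)=\delta/\ell+1/\ell^2 .
$$
Hence $\bar n(\delta)/\bar n(\delta')\to\delta'/\delta$ as $\ell\to\infty$, and the upper bound in part 1 is sharp. Part 3 shows that the harmonic mean can respond to the first stage only because the sign of the first stage is known.

\section{Weak instrument asymptotics for arbitrary designs}\label{sec:unique}

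We now allow any stopping rule, including rules that use the outcomes. Let $\mathcal F_i$ be generated by $O_1,\dots,O_i$ and by external randomization whose law does not depend on $P$. A \emph{design} is a pair $(N,T)$ formed by a stopping time $N\geq1$ and an $\mathcal F_N$-measurable estimator $T$. A pilot sample counts as part of $N$.

For $\mu_P\neq0$ and small $|t|$, define $dP_t=(1+t\varphi_P^1)dP$. We call the design \emph{locally unbiased at $P$} if $E_PN<\infty$, $E_PT=\varphi(P)$ and, for $t$ in a neighbourhood of zero,
$$
P_t(N<\infty)=1,\qquad \sup_tE_{P_t}T^2<\infty,\qquad E_{P_t}T=\varphi(P_t)+o(t).
$$
By Theorem~\ref{theo:exact}, the complier count design, with or without a pilot, is locally unbiased at every $P\in\mathcal M$. The next result is a version of the inequality of \citet{wolfowitz}. We prove it because we need the remainder term, and because such inequalities can fail without regularity conditions \citep{simons}.

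\begin{proposition}\label{prop:bound}
If $(N,T)$ is locally unbiased at $P$, then
$$
\var_P(T)=\frac{\sigma_P^2}{E_PN}+E_P\bigg\{T-\varphi(P)-\frac1{E_PN}\sum_{i\leq N}\varphi_P^1(O_i)\bigg\}^2 .
$$
\end{proposition}

At a fixed law many designs attain this bound asymptotically. Under weak instruments, attaining it along two sequences of laws already determines the design.

\begin{condition}\label{cond:weak}
The laws $P_n,Q_n\in\mathcal M_\lambda$ satisfy the following.
\begin{enumerate}
\item $\sqrt n\mu_{P_n}$ and $\sqrt n\mu_{Q_n}$ converge to positive finite limits.
\item $\varphi(P_n)\to\theta$ and $\varphi(Q_n)\to\theta'$, where $\theta$ and $\theta'$ are finite and distinct.
\item $|dQ_n/dP_n-1|\leq K/\sqrt n$ for some constant $K$.
\end{enumerate}
\end{condition}

The laws $P_{n,\delta,\theta}$ and $P_{n,\delta,\theta'}$ of Section~\ref{sec:score} are an example.

\begin{theorem}\label{theo:unique}
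Assume Condition~\ref{cond:weak}. Let $(N_n,T_n)$ be locally unbiased at $P_n$ and at $Q_n$. Suppose that, both for $P=P_n$ and for $P=Q_n$, $E_PN_n/n$ is bounded away from zero and infinity and
$$
E_PN_n\,\var_P(T_n)/\sigma_P^2\to1 .
$$
Let $(N_{c_n},\widehat\varphi_{c_n})$ be the complier count design with $\eta=\eta_{P_n}$ and $c_n=\mu_{P_n}E_{P_n}N_n$. Then
$$
E_{P_n}|N_n-N_{c_n}|=o(n)\qquad\text{and}\qquad E_{P_n}(T_n-\widehat\varphi_{c_n})^2\to0 .
$$
\end{theorem}

If $\var_{P_n}(\psi_{a,\eta_{P_n}})$ is bounded away from zero, Proposition~\ref{prop:limit} shows that $N_{c_n}/n$ remains random in the limit. In that case no design with a deterministic sample size satisfies the assumptions of the theorem.

The set $C_c$ can be unbounded. At a fixed sample size this is unavoidable \citep{gh,dufour}, but that argument does not apply to designs that may sample forever when the instrument is irrelevant. The next result shows that such designs cannot be uniformly efficient, even up to a constant and even with a biased estimator.

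\begin{proposition}\label{prop:unbounded}
Let $(N,T)$ be a design such that, for some constant $K$, $E_PN<\infty$ and $E_PN\,E_P\{T-\varphi(P)\}^2\leq K\sigma_P^2$ for all $P\in\mathcal M_\lambda$. Then $P_{0,0}(N<\infty)=1$. Moreover, every $\mathcal F_N$-measurable confidence set $C$ with coverage at least $1-\alpha$ on $\mathcal M_\lambda$ satisfies
$$
\liminf_{s\downarrow0}P_{s,0}(C\text{ is unbounded})\geq1-\alpha .
$$
\end{proposition}

The second conclusion uses the fact that $\varphi$ is unrestricted on $\mathcal M_\lambda$. Under the causal assumptions $|\varphi(P)|\leq1$, and any confidence set may be intersected with $[-1,1]$.

\section{Collections of experiments}\label{sec:many}

Suppose that $J$ independent experiments with laws $P_1,\dots,P_J\in\mathcal M_\lambda$ are run, for example in different cities. The estimand is $\sum_jp_j\varphi(P_j)$ for known weights $p_j>0$. A design now decides at each step, using the past, whether to stop and otherwise which experiment to sample, and $N$ is the total sample size. We call it locally unbiased if the definition of Section~\ref{sec:unique} holds for this estimand when each $P_j$ is perturbed in turn.

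An oracle would make the $j$th sample size proportional to $p_j\sqrt{v_{P_j}}/\mu_{P_j}$. Under weak instrument asymptotics the ratios of the $\mu_{P_j}$ cannot be estimated consistently. The complier count design supplies the factors $1/\mu_{P_j}$ in expectation without estimating them.

\begin{corollary}\label{coro:many}
Every locally unbiased design satisfies $EN\,\var(T)\geq(\sum_jp_j\sigma_{P_j})^2$. Now fix guesses $\omega_j>0$ of $\sqrt{v_{P_j}}$, and let $\Gamma$ be the ratio of the largest to the smallest of the numbers $\omega_j/\sqrt{v_{P_j}}$. Run the $j$th experiment as in Corollary~\ref{coro:eff} with target $c_j=c\,p_j\omega_j$, and let $T$ be the sum of the $J$ estimators weighted by $p_j$. Then $T$ is unbiased and
$$
EN\,\var(T)\leq\{1+o(1)\}\frac{(1+\Gamma)^2}{4\Gamma}\Big(\sum_jp_j\sigma_{P_j}\Big)^2
$$
as $\min_jc_j\to\infty$ and $\max_j\varepsilon_{P_j}\to0$, uniformly in $J$ and in the laws.
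\end{corollary}

For example, if the $v_{P_j}$ are equal, targets proportional to the weights are asymptotically optimal whatever the first stages. If $\Gamma\leq2$, the asymptotic loss is at most a factor $9/8$.

\section*{Appendix}

This appendix contains the proofs. We drop the subscript $P$ and write $\varphi=\varphi(P)$ when no confusion can arise. We use Wald's identities freely: for bounded i.i.d.\ summands and a stopping time of finite mean, the mean of the stopped sum and the second moment of the centred stopped sum are $EN$ times the mean and the variance of one summand. We also use the following consequence of the Cauchy--Schwarz inequality. If $|dQ/dP-1|\leq\epsilon$ and $F\in\mathcal F_k$, then
\begin{equation}\label{eq:contig}
Q(F)\leq e^{k\epsilon^2/2}P(F)^{1/2}.
\end{equation}
In particular, if $|dQ_n/dP_n-1|=O(n^{-1/2})$ uniformly and $N_n/n$ is tight under both sequences, then $P_n$ and $Q_n$ are mutually contiguous on $\mathcal F_{N_n}$.

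\begin{proof}[Proof of Theorem~\ref{theo:exact}]
Let $L$ be the number of closing steps. Each of them ends the experiment with conditional probability
$$
P(A=Z)=E[m(1\mid X)r_P(1,X)+m(0\mid X)\{1-r_P(0,X)\}]\geq(1+\mu)/B .
$$
Hence $P(L>l)\leq(1-1/B)^l$ for integers $l\geq0$, and $EL\leq B$. Since $|a_i|,|b_i|\leq B^2$,
\begin{equation}\label{eq:close}
\Big|\sum_{i\leq k}a_i-\sum_{i\leq k}\psi_{a,\eta}(O_i)\Big|\leq2B^2L\qquad\text{for all }k\leq N_c .
\end{equation}
If $N_c>k$, then either $2B^2L>k\mu/2$ or $\sum_{i\leq k}\psi_{a,\eta}(O_i)<c+k\mu/2$. Both events have probability exponentially small in $k$, the second by Hoeffding's inequality. Thus $N_c$ has moments of all orders, and so does $\widehat\varphi_c$, because $|\widehat\varphi_c|\leq B^2N_c/c$.

Let $w_i=G_{i-1}$ at a closing step and $w_i=1$ at any other step $i\leq N_c$. For $i>N_c$ set $w_i=a_i=b_i=0$. Then $w_i$ is $\mathcal F_{i-1}$-measurable, and \eqref{eq:means} gives
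$$
E(a_i\mid\mathcal F_{i-1})=w_i\mu,\qquad E(b_i\mid\mathcal F_{i-1})=w_i\varphi\mu .
$$
Since $EN_c<\infty$ we may sum over $i$. This gives $c=\mu E\sum_iw_i$ and $E\sum_ib_i=\varphi\mu E\sum_iw_i=\varphi c$, which is part 2. Moreover, $N_c-L\leq\sum_iw_i\leq N_c+BL$. Taking expectations,
$$
E(N_c-L)\leq n_P\leq EN_c+B^2,
$$
which completes part 1.

The variables $b_i-\varphi a_i$ are martingale differences with sum $c(\widehat\varphi_c-\varphi)$. Their conditional second moment is $v_P(\eta)$ at an ordinary step. At a closing step it is at most
$$
B^2(1+|\varphi|)^2E\{m(Z\mid X)^{-2}\}\leq4B^3(1+\varphi^2),
$$
because $E\{m(Z\mid X)^{-2}\}=E\{1/m(1\mid X)+1/m(0\mid X)\}\leq2B$. Therefore
$$
c^2\var(\widehat\varphi_c)\leq v_P(\eta)E(N_c-L)+4B^3(1+\varphi^2)EL\leq v_P(\eta)n_P+4B^4(1+\varphi^2).
$$
Part 3 follows from $c=n_P\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:eff}]
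For fixed $\eta$ let $e=(g-g_P)-\varphi(r-r_P)$. Then
$$
\xi_{P,\eta}-\xi_{P,\eta_P}=-\frac{2Z-1}{m(Z\mid X)}e(Z,X)+e(1,X)-e(0,X).
$$
This is a function of $(Z,X)$ with mean zero given $X$, while $E(\xi_{P,\eta_P}\mid Z,X)$ depends only on $X$. It is therefore orthogonal to $\xi_{P,\eta_P}$, and its second moment is at most $B^2\|e\|^2_{L^2(P)}$. Hence
\begin{equation}\label{eq:v}
v_P\leq v_P(\eta)\leq v_P+B^2(1+\varphi^2)\big\{\|r-r_P\|^2_{L^2(P)}+\|g-g_P\|^2_{L^2(P)}\big\}.
\end{equation}
Apply Theorem~\ref{theo:exact} conditionally on $\widehat\eta$. The conditional mean is $\varphi$, so the variance is the expected conditional variance. Using $n_P\geq c$ and $1+\varphi^2\leq v_P/\lambda$, we obtain
\begin{equation}\label{eq:two}
EN_c\leq n_P\Big(1+\frac Bc\Big),\qquad
\var(\widehat\varphi_c)\leq\frac{\sigma_P^2}{n_P}\Big(1+\frac{B^2\varepsilon_P^2+4B^4/c}\lambda\Big).
\end{equation}
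The product of these two bounds is the result.
\end{proof}

Theorem~\ref{theo:score} and Proposition~\ref{prop:limit} rely on two lemmas. For $\gamma\in[0,\infty]$ let $d=\gamma/(1+\gamma)\in[0,1]$. Let $W_1,W_2$ be independent standard Brownian motions, and define
$$
R(t)=d\,t+\sqrt{1-d}\,W_1(t),\qquad t_*=\inf\{t:R(t)=1\},\qquad
H=\frac{W_1(t_*)}{\sqrt{t_*}},\qquad\zeta=\frac{W_2(t_*)}{\sqrt{t_*}} .
$$
Almost surely $0<t_*<\infty$ and $t_*=\inf\{t:R(t)>1\}$. The variable $\zeta$ is standard normal and independent of $W_1$.

\begin{lemma}\label{lemma:fclt}
Let $c\to\infty$ along a sequence, with $P\in\mathcal M_\lambda$ and $\eta$ depending on $c$. Assume that $\gamma_{P,\eta}\to\gamma\in[0,\infty]$ and $\rho_{P,\eta}\to\rho$. Write $v=v_P(\eta)$ and define $\nu$ by $1/\nu=\mu/c+\var(\psi_{a,\eta})/c^2$. Then $\nu/n_P\to d$, and
$$
\bigg(\frac{N_c}\nu,\ \frac{\sum_{i\leq N_c}(b_i-\varphi a_i)}{\sqrt{\nu v}},\ \frac{\sum_{i\leq N_c}(b_i-\varphi a_i)^2}{\nu v}\bigg)
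$$
converges in distribution to $\big(t_*,\ \sqrt{t_*}\{\rho H+\sqrt{1-\rho^2}\,\zeta\},\ t_*\big)$.
\end{lemma}

\begin{proof}
We have $\nu\to\infty$, since $1/\nu\leq1/c+B^2/c^2$. The definition of $\nu$ gives $\nu/n_P=\nu\mu/c\to d$ and $\nu\var(\psi_{a,\eta})/c^2\to1-d$. By \eqref{eq:means}, \eqref{eq:v} and the definition of $\mathcal M_\lambda$,
\begin{equation}\label{eq:bdd}
\max\big(|\xi_{P,\eta}|,|b_i-\varphi a_i|\big)\leq B^2\sqrt{2v/\lambda}.
\end{equation}
Consider the processes
$$
R_c(t)=\frac1c\sum_{i\leq\nu t}\psi_{a,\eta}(O_i),\quad
M_c(t)=\frac1{\sqrt{\nu v}}\sum_{i\leq\nu t}\xi_{P,\eta}(O_i),\quad
V_c(t)=\frac1{\nu v}\sum_{i\leq\nu t}\xi^2_{P,\eta}(O_i).
$$
Their jumps tend to zero uniformly, and their means and covariances converge. By the functional central limit theorem \citep[Theorem 7.1.4]{ek}, they converge jointly in distribution, locally uniformly in $t$, to $R(t)$, $\rho W_1(t)+\sqrt{1-\rho^2}W_2(t)$ and $t$.

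Let $t_c=N_c/\nu$ and $\epsilon_c=2B^2L/c$, which tends to zero in probability. By \eqref{eq:close},
$$
\sup_{t\leq t_c}R_c(t)\leq1+\epsilon_c,\qquad R_c(t_c)\geq1-\epsilon_c .
$$
Regard $t_c$ as an element of the compact space $[0,\infty]$, and take an almost sure representation of any jointly convergent subsequence. The first inequality gives $\lim t_c\leq\inf\{t:R(t)>1\}=t_*$. The second then gives $\lim t_c\geq t_*$. Hence $(t_c,M_c(t_c),V_c(t_c))$ has the stated limit. By \eqref{eq:bdd}, the closing steps change its last two coordinates by $O(L/\sqrt\nu)$ and $O(L/\nu)$, which tend to zero in probability.
\end{proof}

The next lemma is the identity of \citet{shuster} in the form that we need. Let $f$ be the standard normal density, and let $\Psi_\rho(y)=\Pr(|\rho y+\sqrt{1-\rho^2}\,\zeta|\leq z)$.

\begin{lemma}\label{lemma:shuster}
For every $\gamma\in[0,\infty]$, $H$ has density $f(y)\{1+y/\sqrt{y^2+4\gamma}\}$. Consequently $E\Psi_\rho(H)=1-\alpha$ for every $\rho\in[-1,1]$.
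\end{lemma}

\begin{proof}
If $\gamma=\infty$, then $t_*=1$ and $H$ is standard normal. Otherwise put $\ell=1/\sqrt{1-d}$ and $\delta=d/\sqrt{1-d}$, so that $\ell\delta=\gamma$. Then $t_*$ is the first time at which $W_1(t)+\delta t=\ell$. Thus $H=y(t_*)$, where $y(t)=(\ell-\delta t)/\sqrt t$, and $t_*$ has the first passage density $\ell t^{-3/2}f\{y(t)\}$. The function $y$ is strictly decreasing, with $|y'(t)|=(\ell+\delta t)/(2t^{3/2})$. Its range is $\mathbb R$ if $\delta>0$ and $(0,\infty)$ if $\delta=0$. The density of $H$ at $y=y(t)$ is therefore
$$
f(y)\frac{2\ell}{\ell+\delta t}=f(y)\Big(1+\frac{\ell-\delta t}{\ell+\delta t}\Big)=f(y)\Big(1+\frac y{\sqrt{y^2+4\gamma}}\Big),
$$
where we used $(\ell+\delta t)^2/t=y^2+4\ell\delta$. When $\delta=0$ the last expression vanishes for $y<0$, as it should. This density differs from $f$ by an odd function, and $\Psi_\rho$ is even. Hence $E\Psi_\rho(H)=\int\Psi_\rho f=1-\alpha$.
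\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:score}]
Take any sequence of triples $(c,P,\eta)$ with $c\to\infty$ and $P\in\mathcal M_\lambda$. It has a subsequence along which $\gamma_{P,\eta}$ converges in $[0,\infty]$ and $\rho_{P,\eta}$ converges. By Lemma~\ref{lemma:fclt}, along this subsequence
$$
\frac{\sum_{i\leq N_c}(b_i-\varphi a_i)}{\{\sum_{i\leq N_c}(b_i-\varphi a_i)^2\}^{1/2}}
$$
converges in distribution to $\rho H+\sqrt{1-\rho^2}\,\zeta$, which has a continuous law. By Lemma~\ref{lemma:shuster} the coverage tends to $1-\alpha$. Since the sequence was arbitrary, part 1 follows.

For part 2 let $e_i=b_i-\widehat\varphi_ca_i$. Write $\Sigma_{aa},\Sigma_{ae},\Sigma_{ee}$ for the sums of $a_i^2$, $a_ie_i$ and $e_i^2$ over $i\leq N_c$. By Theorem~\ref{theo:exact}, $N_c=O_P(c)$ and $\widehat\varphi_c=O_P(1)$ uniformly in $\eta$, so the three sums are $O_P(c)$. Let $D=c^2-z^2\Sigma_{aa}=c^2\{1+O_P(1/c)\}$. Since $\sum_ie_i=0$, the point $\widehat\varphi_c+u$ belongs to $C_c$ if and only if
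$$
Du^2+2z^2\Sigma_{ae}u-z^2\Sigma_{ee}\leq0 .
$$
When $D>0$, the roots of this quadratic differ from $\pm z\sqrt{\Sigma_{ee}/D}$ by at most $2z^2|\Sigma_{ae}|/D=O_P(1/c)$. Finally, $\sqrt{\Sigma_{ee}/D}=\widehat\sigma/\sqrt{N_c}+O_P(c^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Here $0<d<1$. The second coordinate in the statement equals $\sum_{i\leq N_c}(b_i-\varphi a_i)/\sqrt{n_Pv_P(\eta)}$. By Lemma~\ref{lemma:fclt}, the pair converges to $(\tau,\sqrt\tau\{\rho H+\sqrt{1-\rho^2}\,\zeta\})$ with $\tau=d\,t_*$. The first passage density in the proof of Lemma~\ref{lemma:shuster} shows that $\tau$ is inverse Gaussian with mean $1$ and variance $1/\gamma$. The equation $R(t_*)=1$ gives $\sqrt\tau H=\sqrt\gamma(1-\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:concave}]
We first identify the limiting coverage. Let $w(Z)=(Z-m_1)/(m_0m_1)$, which equals $(2Z-1)/m(Z\mid x_0)$, and let $\psi=w(Z)(A-1/2)$. Then $\psi^2$ is a function of $Z$ with mean $\varsigma^2$. Put
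$$
t_n=N_n/n,\qquad x_n=\frac1{\varsigma\sqrt n}\sum_{i\leq N_n}\psi(O_i).
$$
For each $\delta$, the pair $(t_n,x_n)$ is tight in $(0,\infty)\times\mathbb R$, by the assumed convergence of $t_n$ and Kolmogorov's maximal inequality. The likelihood ratio of $(A,Z)$ at strength $\delta$ against strength zero is $1+\delta\psi/(\varsigma\sqrt n)$. By a Taylor expansion, the log likelihood ratio of the stopped first stage data at strength $\delta$ against strength $1$ is
$$
(\delta-1)x_n-(\delta^2-1)t_n/2+o_P(1).
$$
These laws are contiguous by \eqref{eq:contig}. Pass to a subsequence along which $(t_n,x_n)$ has a limit law $\Pi_1$ at strength $1$. By Le Cam's third lemma \citep[Theorem 6.6]{vdv}, at every strength $\delta$ it has the limit law
\begin{equation}\label{eq:expfam}
d\Pi_\delta(t,x)=\exp\{(\delta-1)x-(\delta^2-1)t/2\}\,d\Pi_1(t,x).
\end{equation}
Under $\Pi_\delta$, the coordinate $t$ has the law of $\tau_\delta$. Write $E_\delta$ for expectation under $\Pi_\delta$, and let $H_\delta=(x-\delta t)/\sqrt t$.

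Under $P=P_{n,\delta,\theta}$ the score is $\xi=w(Z)(Y-g_P)-\theta w(Z)(A-r_P)$. Since $E\{w(Z)(Z-m_1)\}=1$,
$$
\frac1{\varsigma\sqrt n}\sum_{i\leq N_n}w(Z_i)\{A_i-r_P(Z_i,x_0)\}=x_n-\delta t_n+o_P(1).
$$
Given all the first stage data and the external randomization, $N_n$ is fixed and the variables $w(Z_i)\{Y_i-g_P(Z_i,x_0)\}$ are independent, bounded and centred. Their sum over $i\leq N_n$, divided by $\varsigma\sqrt{N_n}$, is therefore asymptotically standard normal and independent of $(t_n,x_n)$. Also, $\sum_{i\leq N_n}\xi^2(O_i)/N_n\to\varsigma^2(1+\theta^2)$ in probability. Thus the coverage converges along the subsequence to $E_\delta\Psi_\rho(H_\delta)$, where $\rho=-\theta/\sqrt{1+\theta^2}$.

Next we let $\rho\to0$. A Taylor expansion gives, for each $y$,
$$
\frac{\Psi_\rho(0)-(1-\alpha)}{\rho^2}\to zf(z),\qquad
\frac{\Psi_\rho(0)-\Psi_\rho(y)}{\rho^2}\to zf(z)y^2 .
$$
The second ratio is nonnegative, and for $|\rho|\leq1/2$ it is at most a constant times $y^2$. By \eqref{eq:valid}, its expectation at $y=H_\delta$ is at most the first ratio for small $|\rho|$. Fatou's lemma yields
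\begin{equation}\label{eq:H2}
E_\delta H_\delta^2\leq1\qquad\text{for all }\delta>0.
\end{equation}
If the coverage is asymptotically exact, dominated convergence then gives equality in \eqref{eq:H2}.

Let $h_\epsilon(\delta)=E_\delta[t^{-1}I\{\epsilon<t<1/\epsilon\}]$. It is finite for every $\delta$, and $t$ is bounded on the region of integration. We may therefore differentiate \eqref{eq:expfam} under the integral, which gives
$$
h_\epsilon''(\delta)=E_\delta\big[(H_\delta^2-1)I\{\epsilon<t<1/\epsilon\}\big].
$$
By \eqref{eq:H2}, this lies in $[-1,1]$ and converges as $\epsilon\downarrow0$ to $E_\delta H_\delta^2-1\leq0$. For $\delta_1<\delta_2$ and $q\in(0,1)$,
$$
h_\epsilon\{q\delta_1+(1-q)\delta_2\}=qh_\epsilon(\delta_1)+(1-q)h_\epsilon(\delta_2)-\int_{\delta_1}^{\delta_2}k(\delta)h_\epsilon''(\delta)\,d\delta
$$
for a bounded nonnegative function $k$ that does not depend on $\epsilon$. Since $h_\epsilon\uparrow h$, the function $h$ satisfies the concavity inequality. It follows that $h$ is infinite everywhere or nowhere.

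A finite nonnegative concave function on $(0,\infty)$ is nondecreasing, and $h(\delta)/\delta$ is nonincreasing. This is part 1. Under equality in \eqref{eq:H2} the integral above tends to zero, which gives part 2. In the setting of part 3, \eqref{eq:expfam} and \eqref{eq:H2} hold for all $\delta\neq0$, and \eqref{eq:expfam} defines $h_\epsilon$ as a smooth function on $\mathbb R$. The concavity inequality then holds for any three nonzero points. If $h$ took two different values, extrapolating beyond the point with the smaller value would make $h$ negative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Since $E_P(\varphi_P^1\mid Z,X)$ depends only on $X$, the law $P_t$ has assignment probabilities $m$. By \eqref{eq:means},
$$
\varphi(P_t)-\varphi(P)=\frac{E_{P_t}\xi_{P,\eta_P}}{\mu_{P_t}}=\frac{t\mu_P\sigma_P^2}{\mu_{P_t}}=t\sigma_P^2+o(t).
$$
Let $U=\sum_{i\leq N}\varphi_P^1(O_i)$ and $\Lambda_t=\prod_{i\leq N}\{1+t\varphi_P^1(O_i)\}$. Then $EU=0$ and $EU^2=\sigma_P^2EN$. As $N$ is finite under both laws, $\Lambda_t$ is the density of $P_t$ with respect to $P$ on $\mathcal F_N$, and $E\Lambda_t=1$.

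The nonnegative variables $D_t=(\Lambda_t-1-\log\Lambda_t)/t^2$ converge almost surely to $U^2/2$ as $t\to0$. Moreover,
$$
ED_t=-EN\,E\log(1+t\varphi_P^1)/t^2\to EU^2/2 .
$$
By Scheff\'e's lemma they converge in $L^1$. Since $(\sqrt{\Lambda_t}-1)^2/t^2\leq D_t$, it follows that $(\sqrt{\Lambda_t}-1)/t\to U/2$ in $L^2$. The variables $T(\sqrt{\Lambda_t}+1)$ are bounded in $L^2$ and converge almost surely to $2T$, so they converge to $2T$ weakly in $L^2$. Therefore
$$
\sigma_P^2=\lim_{t\to0}\frac{E_{P_t}T-E_PT}t=\lim_{t\to0}E\Big\{T(\sqrt{\Lambda_t}+1)\frac{\sqrt{\Lambda_t}-1}t\Big\}=E(TU).
$$
Expanding $E(T-\varphi-U/EN)^2$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:unique}]
Write $\mu_n=\mu_{P_n}$, $\psi_i=\psi_{a,\eta_{P_n}}(O_i)$ and $\xi_i=\xi_{P_n,\eta_{P_n}}(O_i)$. Expectations are under $P_n$ unless indicated otherwise. It is enough to consider a subsequence along which $c_n/\sqrt n\to k$ and $\mu_{Q_n}E_{Q_n}N_n/\sqrt n\to k'$, where $k,k'\in(0,\infty)$. Define
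$$
R_n=\frac1{\sqrt n}\sum_{i\leq N_n}\psi_i,\qquad
M_n=\frac1{\sqrt n}\sum_{i\leq N_n}\xi_i,\qquad
W_n=R_n-\frac{\mu_nN_n}{\sqrt n}.
$$
The variables $M_n$ and $W_n$ have mean zero and are bounded in $L^2$, and $R_n=O_{P_n}(1)$.

We first show that $R_n\to k$ in probability. The quantity $\sigma_{P_n}^2/EN_n$ is bounded, so Proposition~\ref{prop:bound} and the efficiency assumption give
\begin{equation}\label{eq:linP}
E\Big\{T_n-\varphi(P_n)-\frac1{c_n}\sum_{i\leq N_n}\xi_i\Big\}^2\to0 .
\end{equation}
Hence $T_n=\theta+M_n/k+o_{P_n}(1)$. The analogous expansion holds under $Q_n$, and by contiguity its remainder is also $o_{P_n}(1)$. By part 3 of Condition~\ref{cond:weak}, $\eta_{Q_n}-\eta_{P_n}$ is uniformly $O(n^{-1/2})$. Replacing $\eta_{Q_n}$ by $\eta_{P_n}$ in that expansion therefore changes each summand by a term of order $n^{-1/2}$, which has mean zero by \eqref{eq:means}. The stopped sum of these terms is $O_{P_n}(1)$. We obtain
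$$
T_n=\theta'+\{M_n+(\theta-\theta')R_n\}/k'+o_{P_n}(1).
$$
Equating the two expansions,
\begin{equation}\label{eq:Rn}
R_n=k'+\beta M_n+o_{P_n}(1),\qquad\beta=\frac{k'/k-1}{\theta-\theta'} .
\end{equation}
Thus $\mu_nN_n/\sqrt n=V_n+o_{P_n}(1)$, where $V_n=k'+\beta M_n-W_n$ is uniformly integrable with mean $k'$. The positive part of $V_n-\mu_nN_n/\sqrt n$ is at most $|V_n|$ and tends to zero in probability, so its mean tends to zero. Since $E(\mu_nN_n/\sqrt n)\to k$, we conclude that $k'\leq k$. The assumptions are symmetric in $P_n$ and $Q_n$, so $k=k'$. Then $\beta=0$, and \eqref{eq:Rn} gives $R_n\to k$ in probability.

Next fix $\epsilon\in(0,1)$, and let $S_n$ be the first $j$ such that $\sum_{i\leq j}\psi_i\geq(1-\epsilon)c_n$. Wald's identity gives $(1-\epsilon)c_n\leq\mu_nES_n\leq c_n+B$, so $ES_n=O(n)$. The decomposition
$$
\mu_nS_n=\sum_{i\leq S_n}\psi_i-\sum_{i\leq S_n}(\psi_i-\mu_n)
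$$
then shows that $S_n/n$ is bounded in $L^2$. Let $N'$ be either $N_n$ or $N_{c_n}$. In both cases $P_n(N'\geq S_n)\to1$, by the previous paragraph and by \eqref{eq:close} respectively. Hence $E(S_n-N')_+=o(n)$. In both cases we also have $EN'\leq c_n/\mu_n+B$. Therefore
$$
E|N'-S_n|=E(N'-S_n)+2E(S_n-N')_+\leq\epsilon\,c_n/\mu_n+o(n).
$$
Since $c_n/\mu_n=O(n)$ and $\epsilon$ is arbitrary, $E|N_n-N_{c_n}|=o(n)$.

Finally, $\widehat\varphi_{c_n}-\varphi(P_n)$ differs from $c_n^{-1}\sum_{i\leq N_{c_n}}\xi_i$ by $O(L/c_n)$, which tends to zero in $L^2$. Moreover,
$$
E\Big(\sum_{i\leq N_n}\xi_i-\sum_{i\leq N_{c_n}}\xi_i\Big)^2=v_{P_n}E|N_n-N_{c_n}|=o(c_n^2).
$$
Together with \eqref{eq:linP}, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Fix $\theta\in\mathbb R$, and write $P^s=P_{s,\theta s}$ and $P^0=P_{0,0}$. For small $s>0$ we have $P^s\in\mathcal M_\lambda$, $\sigma^2_{P^s}\leq\varsigma^2(1+\theta^2)/s^2$ and $|dP^s/dP^0-1|\leq K_\theta s$ for some constant $K_\theta$.

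Suppose that $q=P^0(N=\infty)$ is positive. By \eqref{eq:contig}, for any integer $l$ and any $M>0$,
$$
P^s(N>M/s^2)\geq P^s(N>l)-e^{MK_\theta^2/2}P^0(l<N<\infty)^{1/2}.
$$
Letting $s\downarrow0$ and then $l\to\infty$ gives $\liminf_sP^s(N>M/s^2)\geq q$. As $M$ is arbitrary, $s^2E_{P^s}N\to\infty$. The assumption then forces $E_{P^s}(T-\theta)^2\to0$. By Fatou's lemma, $T=\theta$ holds $P^0$-almost surely on $\{N\leq l\}$, for every $l$. Applying this with $\theta=0$ and with $\theta=1$ gives $P^0(N\leq l)=0$ for every $l$. Then $P^s(N\leq l)=0$ for every $l$, which contradicts $E_{P^s}N<\infty$.

Hence $P^0(N<\infty)=1$, and $P^s\to P^0$ in total variation on $\mathcal F_N$. The coverage assumption gives $P^0(\theta\in C)\geq1-\alpha$ for every $\theta$. By the reverse Fatou lemma, $C$ contains infinitely many integers with $P^0$-probability at least $1-\alpha$. The probability of this event under $P_{s,0}$ converges to its probability under $P^0$.
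\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:many}]
Let $N^{(j)}$ be the number of units taken from experiment $j$, and let $U_j$ be the sum of $\varphi^1_{P_j}$ over them. Repeat the proof of Proposition~\ref{prop:bound}, perturbing only $P_j$, so that $\Lambda_t$ is a product over those units. This gives $E(TU_j)=p_j\sigma_{P_j}^2$ and $EU_j^2=\sigma_{P_j}^2EN^{(j)}$. The $U_j$ are stopped martingales that never move at the same step, so they are orthogonal. The Bessel and Cauchy--Schwarz inequalities give
$$
\var(T)\geq\sum_j\frac{p_j^2\sigma_{P_j}^2}{EN^{(j)}}\geq\frac{(\sum_jp_j\sigma_{P_j})^2}{EN}.
$$
For the upper bound put $q_j=\omega_j/\sqrt{v_{P_j}}$, so that $c_j/\mu_{P_j}=c\,p_j\sigma_{P_j}q_j$. The $J$ estimators are unbiased, and they are conditionally independent given the nuisance estimators. By \eqref{eq:two},
$$
EN\,\var(T)\leq\{1+o(1)\}\Big(\sum_jp_j\sigma_{P_j}q_j\Big)\Big(\sum_jp_j\sigma_{P_j}/q_j\Big).
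$$
By Kantorovich's inequality, the product of the two sums is at most $(\sum_jp_j\sigma_{P_j})^2(1+\Gamma)^2/(4\Gamma)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadie(2003)]{abadie}
Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics}, 113, 231--263.

\bibitem[Anderson and Rubin(1949)]{ar}
Anderson, T.~W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics}, 20, 46--63.

\bibitem[Andrews and Armstrong(2017)]{aa}
Andrews, I. and Armstrong, T.~B. (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics}, 8, 479--503.

\bibitem[Borisov and Konev(1977)]{bk}
Borisov, V.~Z. and Konev, V.~V. (1977). Sequential estimation of parameters of discrete processes. \emph{Automation and Remote Control}, 38.

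\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21, C1--C68.

\bibitem[DeGroot(1959)]{degroot}
DeGroot, M.~H. (1959). Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics}, 30, 80--101.

\bibitem[Dufour(1997)]{dufour}
Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, 65, 1365--1387.

\bibitem[Ethier and Kurtz(1986)]{ek}
Ethier, S.~N. and Kurtz, T.~G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

\bibitem[Fieller(1954)]{fieller}
Fieller, E.~C. (1954). Some problems in interval estimation. \emph{Journal of the Royal Statistical Society, Series B}, 16, 175--185.

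\bibitem[Gleser and Hwang(1987)]{gh}
Gleser, L.~J. and Hwang, J.~T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. \emph{Annals of Statistics}, 15, 1351--1362.

\bibitem[Haldane(1945)]{haldane}
Haldane, J.~B.~S. (1945). On a method of estimating frequencies. \emph{Biometrika}, 33, 222--225.

\bibitem[Hirano and Porter(2015)]{hp}
Hirano, K. and Porter, J.~R. (2015). Location properties of point estimators in linear instrumental variables and related models. \emph{Econometric Reviews}, 34, 720--733.

\bibitem[Imbens and Angrist(1994)]{ia}
Imbens, G.~W. and Angrist, J.~D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62, 467--475.

\bibitem[Kaji(2021)]{kaji}
Kaji, T. (2021). Theory of weak identification in semiparametric models. \emph{Econometrica}, 89, 733--763.

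\bibitem[Lai and Siegmund(1983)]{ls}
Lai, T.~L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Annals of Statistics}, 11, 478--485.

\bibitem[Ma(2023)]{ma}
Ma, Y. (2023). Identification-robust inference for the LATE with high-dimensional covariates. arXiv:2302.09756.

\bibitem[Mendo(2025)]{mendo}
Mendo, L. (2025). Estimation of relative risk, odds ratio and their logarithms with guaranteed accuracy and controlled sample size ratio. arXiv:2503.04876.

\bibitem[Oprescu et~al.(2025)]{ock}
Oprescu, M., Cho, B.~M. and Kallus, N. (2025). Efficient adaptive experimentation with non-compliance. arXiv:2505.17468.

\bibitem[Shuster(1968)]{shuster}
Shuster, J. (1968). On the inverse Gaussian distribution function. \emph{Journal of the American Statistical Association}, 63, 1514--1516.

\bibitem[Simons(1980)]{simons}
Simons, G. (1980). Sequential estimators and the Cram\'er--Rao lower bound. \emph{Journal of Statistical Planning and Inference}, 4, 67--74.

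\bibitem[Smucler et~al.(2025)]{slm}
Smucler, E., Lanni, L. and Masip, D. (2025). A note on the properties of the confidence set for the local average treatment effect obtained by inverting the score test. arXiv:2506.10449.

\bibitem[Staiger and Stock(1997)]{ss}
Staiger, D. and Stock, J.~H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica}, 65, 557--586.

\bibitem[Tweedie(1945)]{tweedie}
Tweedie, M.~C.~K. (1945). Inverse statistical variates. \emph{Nature}, 155, 453.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Whitehead(1986)]{whitehead}
Whitehead, J. (1986). Supplementary analysis at the conclusion of a sequential clinical trial. \emph{Biometrics}, 42, 461--471.

\bibitem[Wolfowitz(1947)]{wolfowitz}
Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Annals of Mathematical Statistics}, 18, 215--230.

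\bibitem[Woodroofe(1992)]{woodroofe}
Woodroofe, M. (1992). Estimation after sequential testing: a simple approach for a truncated sequential probability ratio test. \emph{Biometrika}, 79, 347--353.

\end{thebibliography}

\end{document}
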